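\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\med}{med}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}

\title{Consistency of Reliability-Weighted Preference Optimization:\\
An Elementary Proof by an Extremal Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Reliability-weighted Direct Preference Optimization (RW-DPO) alternates between weighting noisy comparisons and
refitting the model. Luo, Kesireddy and Vallepu showed that, in a linear-index model, it preserves a good initial
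direction and recovers the true weights. Their proof relies on the entropy of VC classes, chaining and the
bounded-difference inequality. We prove the same non-asymptotic theorem with none of these, from two observations.
First, away from the decision boundary the weight step overrides the reported label, so a pass can be analysed
deterministically, for arbitrary labels. Second, among directions with at most a given number of sample errors, one
farthest from the truth is determined up to sign by fewer than $p$ features, $p$ being the dimension. A binomial tail
bound therefore controls it. The argument makes the theorem's unspecified constant explicit, gives the companion
theorem on flip recovery, and removes the logarithmic loss per pass from the rate for the direction.
\end{abstract}

\section{Introduction}

Direct Preference Optimization \citep{rafailov2023} fits a policy to pairwise comparisons, and in practice some of
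the comparisons are recorded the wrong way round. RW-DPO \citep{luo2026} attaches a weight to each one and updates
the weights and the policy in turn. Its main guarantee, Theorem~2 of that paper, bounds the error of the direction and
of the weights over $K$ passes in a $p$-dimensional linear-index model, for an arbitrary set of flipped labels.

The existing proof establishes more than the theorem needs in two places (Section~\ref{sec:related}). To control the
refit, it first shows that the estimated weights are close to the true ones, which brings in the noise model and the
flip set. To control the angle, it shows that sample and population error rates agree to order $n^{-1/2}$ in every
direction, which takes empirical-process theory.

We avoid both steps. Once each feature is oriented so that its true margin is positive, the weighted likelihood has
the same form whichever label was reported. Comparing it at two parameters shows that the refit makes few sign
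errors. We then move the refit as far from the truth as possible without increasing the number of errors. The
resulting direction belongs to a list of at most $2n^p$ candidates, each with a conditionally binomial error count.
A union bound over the list costs about $(p\log n/n)^{1/2}$. The theorem's bound already contains a term of order
$n^{-1/2}\log n$, so nothing is lost.

This note contributes:
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{An elementary proof} (Theorem~\ref{thm:joint}) of the full consistency theorem, for both weight steps
and every $K$, with the explicit constant $C_p=\sqrt p$.
\item \textbf{Flip recovery} (Theorem~\ref{thm:recovery}), which is Theorem~3 of \citet{luo2026}, by the same
argument.
\item \textbf{A sharper rate} (Corollary~\ref{cor:rates}) for the direction, valid for all label vectors at once.
\end{enumerate}

\section{Related work}
\label{sec:related}

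\begin{table}[t]
\centering
\small
\caption{Ingredients of the two proofs. DKW is the Dvoretzky--Kiefer--Wolfowitz inequality.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{luo2026} & This note\\
\midrule
Errors of the refit & noise model, clean labels, true weights & deterministic, any labels\\
From errors to angle & VC entropy, chaining, bounded differences & extremal direction, binomial tail\\
Points near the boundary & DKW & DKW (or binomial tails, Remark~\ref{rem:dkw})\\
Induction over passes & random widths, auxiliary recursion & one inequality at a fixed width\\
Constant $C_p$ & unspecified & $\sqrt p$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The existing proof.} The only earlier proof we know is that of \citet{luo2026}; Table~\ref{tab:compare}
compares it with ours. Its central probabilistic step is cited from \citet[Thm.~2.6.7 and Sec.~2.14]{vdvw1996}.
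Our Lemma~\ref{lem:angle} replaces that step and is proved in full. We keep several of their elementary devices and
reprove them: the bounds on the robust scale, the competitor $b^{-1}\log(1/b)\,\vartheta$, the charge of $\log2$ per
sign error, and the event that clean labels with large margins are correct. Our Lemma~\ref{lem:pass} is a label-free
form of their Lemmas~5 and~6. Like them, we count points near the boundary with the DKW inequality
\citep{massart1990}, though it can be avoided.

\paragraph{Compression and support constraints.} Conditioning on the few observations that determine a classifier,
then taking a union bound, is the sample-compression method of \citet{lw1986}. \citet[Ch.~4]{dgl1996} analyse linear
classifiers in this way, through hyperplanes that pass through sample points. Scenario optimization likewise uses the
fact that an optimizer allowed to violate some sampled constraints is fixed by a few active ones
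\citep{calafiore2010,campi2011}. Lemma~\ref{lem:angle} applies these ideas on the sphere, with the angle as objective.

\paragraph{Self-training.} Refitting a model to its own predictions is called pseudo-labelling \citep{lee2013};
\citet{frei2022} study it for linear classifiers in mixture models. We read the weight step as a soft version of this
procedure, but use no results about it.

\section{Background: reliability-weighted DPO}
\label{sec:background}

We recall the full-data estimator of \citet{luo2026}. Comparison $i\le n$ has a feature $\phi_i\in\Real^p$ and a
reported label $Y_i\in\{\pm1\}$. Write $\xi_i(\theta)=Y_i\phi_i^\top\theta$ and $\sigma(t)=1/(1+e^{-t})$.

\subsection{The $w$-step}

At a fit $\theta\ne0$ the robust scale and the agreements are
\[
\hat s(\theta)=1.4826\,\med_i\big|\xi_i(\theta)-\med_j\xi_j(\theta)\big|,\qquad
m_i=\tanh\frac{\xi_i(\theta)}{2\hat s(\theta)} .
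\]
A median is any number with at least half of the values weakly on each side of it. Given a cut $c_n>0$ and a
saturation weight $w_{\mathrm{sat}}\in(0,1)$, put $\lambda_n=e^{c_n}-1$, $a_n=\log(1/w_{\mathrm{sat}})/\lambda_n$ and
$\varpi(w)=(\lambda_n+a_n^{-1}\log w)_+$, with $\varpi(0)=0$. Thus $0\le\varpi\le\lambda_n$ on $[0,1]$, and $\varpi=0$
on $[0,w_{\mathrm{sat}}]$. One update sends $w_i\in[0,1]$ to $1$ if $m_i\ge0$, and otherwise to
\[
\min\Big\{1,\ \frac{\varpi(w_i)}{1+\varpi(w_i)}\cdot\frac{1+|m_i|}{2|m_i|}\Big\}.
\]
The step $W_1(\theta,w)$ performs one update. The step $W_\infty(\theta,w)$ is the limit of repeated updates at the
same $\theta$, which exists because the update is nondecreasing in $w_i$. By the formula, either step satisfies
\begin{equation}
\label{eq:W}
W(\theta,w)_i=1\ \text{ if }m_i\ge0,\qquad W(\theta,w)_i\le\lambda_n/|m_i|\ \text{ if }m_i<0 .
\end{equation}

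\subsection{The $\theta$-step and the full procedure}

The refit $\hat\theta(w)$ is any maximizer over $\|\theta\|\le R_n$ of the likelihood $\prod_ir_i(\theta)$, where
\begin{equation}
\label{eq:r}
r_i(\theta)=\tfrac12+\big(w_i-\tfrac12\big)\tanh\tfrac{\xi_i(\theta)}2
=w_i\,\sigma(\xi_i(\theta))+(1-w_i)\,\sigma(-\xi_i(\theta)).
\end{equation}
Starting from $\theta^{(0)}\ne0$ and $w^{(0)}=\mathbf1$, pass $k$ computes $w^{(k)}=W(\theta^{(k-1)},w^{(k-1)})$ and
then $\theta^{(k)}=\hat\theta(w^{(k)})$. The initial fit may depend on the data.

\section{Theoretical analysis}
\label{sec:theory}

This section states the guarantees. The two lemmas behind them are in Appendix~\ref{app:lemmas}, and the proofs are
in Appendix~\ref{app:proofs}.

\paragraph{Setting.} The true parameter is $\kappa_n\vartheta$, where $\|\vartheta\|=1$ and $0<\kappa_n\le R_n$. Put
$v_i=\phi_i^\top\vartheta$ and $\delta_k=\angle(\theta^{(k)},\vartheta)\in[0,\pi]$. Given the features, the clean
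labels $\widetilde Y_i\in\{\pm1\}$ are independent and equal $+1$ with probability $\sigma(\kappa_nv_i)$. The three
assumptions are those of \citet{luo2026}; $\phi$ denotes a generic feature and $v=\phi^\top\vartheta$.

\begin{assumption}[Design and signal]
\label{ass:linear}
For a fixed $p$ and positive constants $B,\bar f,b_0,c_*$:
\begin{enumerate}[label=(\roman*),leftmargin=*,nosep]
\item the features are i.i.d.\ with $\|\phi\|\le B$;
\item $\kappa_n\le n$ and $\kappa_n/\log n\to\infty$;
\item $\Prob(|v|\le b)\le\bar fb$ whenever $0\le b\le b_0$;
\item $e(u):=\Prob\{\sign(\phi^\top u)\ne\sign v\}\ge c_*\angle(u,\vartheta)$ whenever $u\ne0$;
\item the law of $\phi$ is absolutely continuous.
\end{enumerate}
\end{assumption}

\begin{assumption}[Flips]
\label{ass:flips}
$Y_i=(2w_i^*-1)\widetilde Y_i$, where $w^*\in\{0,1\}^n$ is any function of the features. Comparison $i$ is
\emph{clean} if $w_i^*=1$ and a \emph{flip} otherwise.
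\end{assumption}

\begin{assumption}[Cut and initial fit]
\label{ass:init}
The cut $c_n$ tends to $0$, and $\delta_0\to0$ in probability.
\end{assumption}

\paragraph{Thresholds.} Fix $\epsilon>0$, $\zeta\in(0,1)$ and any $C_p\ge\sqrt p$. For $\lambda_n<1$ define
\begin{gather*}
\alpha_n=\sqrt{\lambda_n},\qquad c_n^+=2\,\mathrm{artanh}\,\alpha_n,\qquad
b_n(\delta)=\max\Big\{\frac{(1+\epsilon)\log n}{\kappa_n},\ B\delta+3Bc_n^+\Big\},\\
\eta_n^\circ=\sqrt{\frac{\log(2/\zeta)}{2n}},\qquad
\eta_n=\eta_n^\circ+\frac{C_p}{\sqrt n},\qquad
t_n=\eta_n^\circ+\sqrt{\frac{2p\log n}{n}} .
\end{gather*}
Let $G_n$ be the event that $\widetilde Y_i=\sign v_i$ whenever $\kappa_n|v_i|\ge(1+\epsilon)\log n$. Each such label
is wrong with conditional probability $\sigma(-\kappa_n|v_i|)\le n^{-1-\epsilon}$, so $\Prob(G_n^c)\le n^{-\epsilon}$.

\begin{theorem}[Estimation consistency; Theorem~2 of \citealp{luo2026}]
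\label{thm:joint}
Under Assumptions~\ref{ass:linear} and~\ref{ass:flips}, take $K\ge1$ and $\bar\delta_0>0$, and define recursively
\[
\tilde b_k=b_n(\bar\delta_{k-1}),\qquad
\bar\delta_k=\frac{(1+\bar f)\,\tilde b_k\log(4/\tilde b_k)+2\alpha_n+\eta_n\log(8n)}{c_*\log2}.
\]
Assume that $n\ge2p+2$, $\alpha_n<\frac12$, $\tilde b_k\le\min\{e^{-1},b_0\}$ for $1\le k\le K$, and
$\bar\delta_k<\pi$ for $k\le K$. Let $W$ be $W_1$ or $W_\infty$. Then, on an event $E_n$ of probability at least
$1-n^{-\epsilon}-2\zeta-\Prob(\delta_0>\bar\delta_0)$,
\[
\delta_k\le\bar\delta_k\quad\text{and}\quad
\frac1n\sum_{i=1}^n|w_i^{(k)}-w_i^*|\le\bar f\,\tilde b_k+\eta_n+\alpha_n\qquad(1\le k\le K).
\]
If Assumption~\ref{ass:init} also holds, $\bar\delta_0\to0$ and $\zeta\to0$ can be chosen so that $\Prob(E_n)\to1$ and
both bounds vanish as $n\to\infty$.
\end{theorem}

The original statement also assumes $\lambda_n\le w_{\mathrm{sat}}^2$. That condition is needed only for exact
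reversal, in the next theorem.

\begin{theorem}[Recovery consistency; Theorem~3 of \citealp{luo2026}]
\label{thm:recovery}
Let $\lambda_n\le w_{\mathrm{sat}}^2$. For (a) and (b), take the hypotheses and the event of Theorem~\ref{thm:joint},
let $1\le k\le K$, and let the flips and the clean comparisons each number at least $\rho_0n$, with $\rho_0>0$ fixed.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If $|v_i|>\tilde b_k$, then $w_i^{(k)}=1$ for a clean comparison and $w_i^{(k)}\le\alpha_n$ for a flip. In each
group, the rule that flags $w_i^{(k)}<1$ errs on a fraction at most $(\bar f\tilde b_k+\eta_n)/\rho_0$.
\item Put $b=\tilde b_k$ for $W_\infty$, and $b=\max\{\tilde b_k,\tilde b_{k-1}\}$ for $W_1$ with $k\ge2$. Every flip
with $|v_i|>b$ has $w_i^{(k)}=0$, and the fraction of flips with positive weight is at most $(\bar fb+\eta_n)/\rho_0$.
\item Assume only Assumptions~\ref{ass:linear}(i),(v) and~\ref{ass:flips}, $\kappa_n\le n$, $n\ge2p+2$ and
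$\tilde b_1\le e^{-1}$. Suppose that $G_n$ occurs, $\delta_0\le\bar\delta_0$ and $\min_i|v_i|>\tilde b_1$. Under
$W_\infty$, $w^{(1)}=w^*$ and $\theta^{(1)}$ maximizes the clean-label likelihood over $\|\theta\|\le R_n$. Under
$W_1$ the same is true of $w^{(2)}$ and $\theta^{(2)}$, provided $\alpha_n\le\frac14$ and $\min_i|v_i|>b_n(\delta_1)$.
\end{enumerate}
With Assumption~\ref{ass:init} and the choices in Theorem~\ref{thm:joint}, the fractions in (a) and (b) vanish.
\end{theorem}

\begin{corollary}[Rates for arbitrary labels]
\label{cor:rates}
Let Assumption~\ref{ass:linear} hold, with $n\ge2p+2$ and $\alpha_n\le\frac12$, and put $f_1=\max\{\bar f,1/b_0\}$.
With probability at least $1-2\zeta$ over the features, for every label vector and every pass from a nonzero
$\theta^{(k-1)}$, we have $\theta^{(k)}\ne0$ and
\[
c_*\delta_k\le4f_1\big(B\delta_{k-1}+3Bc_n^++R_n^{-1}\big)+3\alpha_n+5t_n
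\]
whenever the right side is below $1$. Hence, for fixed $k$ and $\zeta$, $\delta_k=O(\omega_n)$ as
$\omega_n=\delta_0+c_n^{1/2}+R_n^{-1}+(\log n/n)^{1/2}$ tends to $0$.
\end{corollary}

Corollary~1 of \citet{luo2026} gives $O(r\log^k(1/r))$, where $r=\log n/\kappa_n+\bar\delta_0+n^{-1/2}\log n$ and
$c_n=O(r^2)$. In that regime $\omega_n=O(r)$, so the factor $\log^k(1/r)$ is not needed. Our constant depends in
addition on $b_0$.

\begin{remark}[What the direction bound says]
Since it holds for every label vector, the bound expresses stability: a pass cannot move a good direction far. The
labels enter it only through the initial fit. The noise model is needed only to compare $w^{(k)}$ with $w^*$.
\end{remark}

\section{Conclusion}

Consistency of RW-DPO follows from one deterministic likelihood comparison and a union bound over finitely many
extremal directions. Like the original, the result needs a good initial fit and does not assert that later passes
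improve on it.

\subsection*{AI use statement}
This note was written by an AI system. It has not been refereed or formally verified.

\begin{thebibliography}{99}
\small
\bibitem[Calafiore(2010)]{calafiore2010}
G.~C. Calafiore. Random convex programs. \emph{SIAM J. Optim.}, 20:3427--3464, 2010.

\bibitem[Campi and Garatti(2011)]{campi2011}
M.~C. Campi and S.~Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and
optimality. \emph{J. Optim. Theory Appl.}, 148:257--280, 2011.

\bibitem[Devroye et~al.(1996)]{dgl1996}
L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem[Frei et~al.(2022)]{frei2022}
S.~Frei, D.~Zou, Z.~Chen and Q.~Gu. Self-training converts weak learners to strong learners in mixture models.
\emph{AISTATS}, 2022. arXiv:2106.13805.

\bibitem[Hoeffding(1963)]{hoeffding1963}
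W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.},
58:13--30, 1963.

\bibitem[Lee(2013)]{lee2013}
D.-H. Lee. Pseudo-label: the simple and efficient semi-supervised learning method for deep neural networks.
\emph{ICML Workshop on Challenges in Representation Learning}, 2013.

\bibitem[Littlestone and Warmuth(1986)]{lw1986}
N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Technical report, University of
California, Santa Cruz, 1986.

\bibitem[Luo et~al.(2026)]{luo2026}
B.~Luo, P.~V.~V. Kesireddy and A.~Vallepu. Reliability-weighted direct preference optimization: penalized weights for
robust preference learning. arXiv:2610.41588, 2026.

\bibitem[Massart(1990)]{massart1990}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283,
1990.

\bibitem[Rafailov et~al.(2023)]{rafailov2023}
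R.~Rafailov, A.~Sharma, E.~Mitchell, S.~Ermon, C.~D. Manning and C.~Finn. Direct preference optimization: your
language model is secretly a reward model. \emph{NeurIPS}, 2023.

\bibitem[van~der Vaart and Wellner(1996)]{vdvw1996}
A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\appendix

\section{The linear-index model: lemmas and remarks}
\label{app:lemmas}

Orient the features by $x_i=\sign(v_i)\phi_i$, so that $x_i^\top\vartheta=|v_i|$. The fraction of sign errors of
$\theta$ and the fraction of points in the slab of width $b$ are
\[
\hat e(\theta)=\tfrac1n\#\{i:x_i^\top\theta\le0\},\qquad \gamma(b)=\tfrac1n\#\{i:|v_i|\le b\}.
\]
Note that $\hat e(0)=1$.

\paragraph{General position.} Throughout, $n\ge2p+2$ and Assumption~\ref{ass:linear}(i),(v) hold. Almost surely, no
$v_i$ is zero, $\vartheta$ is not in the span of fewer than $p$ features, and for each of the $2^n$ label vectors no
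$p+1$ of the points $Y_i\phi_i$ lie on an affine hyperplane. We discard the exceptional null set. Then
$\hat s(\theta)>0$ for all $\theta\ne0$, since otherwise at least $n/2\ge p+1$ of the $\xi_i(\theta)$ would coincide.

\paragraph{Two classical inequalities.} These are the only results we use without proof. If $X$ is binomial with
parameters $(m,q)$ and $q<a\le1$, then \citep[Thm.~1]{hoeffding1963}
\begin{equation}
\label{eq:hoeffding}
\Prob(X\ge ma)\le\exp\Big\{-m\int_q^a\frac{a-s}{s(1-s)}\,ds\Big\}\le e^{-2m(a-q)^2}.
\end{equation}
The integral is the Bernoulli relative entropy, and lower tails follow by considering $m-X$. The DKW inequality
\citep{massart1990} says that the empirical distribution function of $n$ i.i.d.\ real variables is uniformly within
$t$ of the true one, except with probability at most $2e^{-2nt^2}$. Under Assumption~\ref{ass:linear}(iii) it gives,
with probability at least $1-\zeta$,
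\begin{equation}
\label{eq:slab}
\gamma(b)\le\bar fb+\eta_n^\circ\qquad(0\le b\le b_0).
\end{equation}

\subsection*{The two lemmas}

\begin{lemma}[One pass, for any labels]
\label{lem:pass}
Let $\alpha_n<1$, $\theta\ne0$ and $b\ge B\angle(\theta,\vartheta)+3Bc_n^+$. Let $w$ be the output of either weight
step at $\theta$, for any labels and any current weights.
\begin{enumerate}[label=(\alph*),leftmargin=*,nosep]
\item If $|v_i|>b$, then $w_i=1$ when $Y_i=\sign v_i$, and $m_i<0$ and $w_i\le\alpha_n$ otherwise.
\item Let also $\alpha_n\le\frac12$ and $b<1$. If the likelihood of $\hat\theta$ under $w$ is at least that of
$\theta_b=b^{-1}\log(1/b)\,\vartheta$, then
\[
\hat e(\hat\theta)\log2\le\log\frac{1+b}{1-\alpha_n}+\gamma(b)\log\frac2b .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[Few errors force a small angle]
\label{lem:angle}
Under Assumption~\ref{ass:linear}(iv), with probability at least $1-\zeta$,
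\begin{equation}
\label{eq:angle}
c_*\angle(\theta,\vartheta)\le\hat e(\theta)+t_n\qquad\text{for all }\theta\ne0 .
\end{equation}
\end{lemma}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
(a) The agreements do not change when $\theta$ is rescaled, so let $\|\theta\|=1$. Then $|\xi_j|\le B$ for all $j$,
and $\hat s\le1.4826\cdot2B<3B$. If $|v_i|>b$, then
\[
x_i^\top\theta\ge|v_i|-B\|\theta-\vartheta\|\ge|v_i|-B\angle(\theta,\vartheta)>3Bc_n^+ .
\]
So $m_i$ has the sign of $Y_iv_i$, and $|m_i|>\tanh(c_n^+/2)=\alpha_n$. Apply \eqref{eq:W} with
$\lambda_n/\alpha_n=\alpha_n$.

(b) Put $q_i=w_i$ if $Y_i=\sign v_i$ and $q_i=1-w_i$ otherwise. For either label, \eqref{eq:r} reads
\[
r_i(u)=q_i\,\sigma(x_i^\top u)+(1-q_i)\,\sigma(-x_i^\top u),
\]
and by (a), $q_i\ge1-\alpha_n\ge\frac12$ when $|v_i|>b$. With $J_i=\mathbf1\{|v_i|\le b\}$ we get
\begin{equation}
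\label{eq:pointwise}
r_i(\hat\theta)\le2^{\,J_i-\mathbf1\{x_i^\top\hat\theta\le0\}},\qquad
r_i(\theta_b)\ge\frac{1-\alpha_n}{1+b}\,b^{J_i}.
\end{equation}
The first bound holds because $r_i\le1$ always and $r_i\le\frac12$ at an error outside the slab. For the second,
$r_i(\theta_b)\ge q_i\,\sigma(\log\frac1b)=q_i/(1+b)$ outside the slab, and
$r_i(\theta_b)\ge\sigma(-\log\frac1b)=b/(1+b)$ inside it. Insert \eqref{eq:pointwise} in
$\prod_ir_i(\theta_b)\le\prod_ir_i(\hat\theta)$ and take logarithms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:angle}]
Let $N(u)=\#\{i:x_i^\top u<0\}$, so $N(u)\le n\hat e(u)$. For $I\subset\{1,\dots,n\}$ with $|I|<p$, let $u_I$ be the
orthogonal projection of $\vartheta$ onto $\{\phi_i:i\in I\}^\perp$, scaled to unit length. The projection is nonzero
by general position. Call the vectors $\pm u_I$ \emph{candidates}; there are at most $2n^p$ of them.

\emph{The worst direction is a candidate.} Given $\theta\ne0$, the unit vectors $u$ with $N(u)\le N(\theta)$ form a
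nonempty compact set, because $N$ counts strict inequalities. Choose $u$ in this set to minimize $u^\top\vartheta$.
Let $V$ be the intersection of the hyperplanes $\phi_i^\perp$ that contain $u$, or $\Real^p$ if there are none. As
$V\ne\{0\}$, it equals $\{\phi_i:i\in I\}^\perp$ for some $I$ with $|I|<p$. Small moves within $V$ leave $N$ unchanged,
so $u$ is a local minimizer of $u^\top\vartheta$ on the unit sphere of $V$. Hence $u$ is parallel to the projection of
$\vartheta$ onto $V$ (trivially so if $\dim V=1$), that is, $u=\pm u_I$. This candidate has no more errors than
$\theta$ and no smaller angle. It therefore suffices to prove $c_*\angle(u,\vartheta)\le N(u)/n+t_n$ for candidates.

\emph{Union bound.} Fix $I$ and a sign, and condition on $(\phi_i)_{i\in I}$. This fixes $u=\pm u_I$, and $N(u)$ is
binomial with parameters $(n-|I|,e(u))$. Its mean is at least $nc_*\angle(u,\vartheta)-p$. Put
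$h=\{p\log n/(2n)\}^{1/2}$. By \eqref{eq:hoeffding}, $N(u)$ falls more than $n(\eta_n^\circ+h)$ below its mean with
probability at most $e^{-2n(\eta_n^\circ+h)^2}\le\zeta/(2n^p)$. Sum over the candidates. Since $p/n\le h$, the total
loss $\eta_n^\circ+h+p/n$ is at most $t_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Let $E_n$ be the event that $G_n$, \eqref{eq:slab}, \eqref{eq:angle} and $\delta_0\le\bar\delta_0$ all hold. It has the
stated probability.

\emph{Direction.} Suppose $\theta^{(k-1)}\ne0$ and $\delta_{k-1}\le\bar\delta_{k-1}$, and put $b=\tilde b_k$. Since
$b\ge\log n/\kappa_n\ge1/n$, we have $\|\theta_b\|\le\kappa_n\le R_n$, so Lemma~\ref{lem:pass}(b) applies to
$\theta^{(k)}$. Using \eqref{eq:slab} and $\log\frac{1+b}{1-\alpha_n}\le b+2\alpha_n$,
\begin{align*}
\{\hat e(\theta^{(k)})+t_n\}\log2
&\le b+\bar fb\log\tfrac2b+2\alpha_n+\eta_n^\circ\log(2n)+t_n\log2\\
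&\le(1+\bar f)\,b\log\tfrac4b+2\alpha_n+\eta_n\log(8n)\;=\;c_*\bar\delta_k\log2,
\end{align*}
where the second line uses $\sqrt{2p\log n}\le C_p\log(8n)$. In particular
$\hat e(\theta^{(k)})<c_*\pi\le e(-\vartheta)\le1$, so $\theta^{(k)}\ne0$. Now \eqref{eq:angle} gives
$\delta_k\le\bar\delta_k$, which completes the induction.

\emph{Weights.} If $|v_i|>\tilde b_k$, then on $G_n$ we have $Y_i=\sign v_i$ exactly when $w_i^*=1$. So
Lemma~\ref{lem:pass}(a) gives $|w_i^{(k)}-w_i^*|\le\alpha_n$. The other comparisons add at most
$\gamma(\tilde b_k)\le\bar f\tilde b_k+\eta_n$ to the average.

\emph{Limits.} Under Assumption~\ref{ass:init}, take $\zeta=1/n$ and let $\bar\delta_0\to0$ slowly enough that
$\Prob(\delta_0>\bar\delta_0)\to0$. Then $\alpha_n$, $c_n^+$, $\log n/\kappa_n$ and $\eta_n\log(8n)$ vanish. By
induction so do $\tilde b_k$ and $\bar\delta_k$ for each $k\le K$. The hypotheses thus hold for large $n$, and
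$\Prob(E_n)\to1$.
\end{proof}

This completes the proof of the main theorem. We turn to its companions.

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Part (a) is Lemma~\ref{lem:pass}(a) on $G_n$, with \eqref{eq:slab} to count the exceptions. For (b), one update brings
a flip with $|v_i|>b$ to a weight at most $\alpha_n\le w_{\mathrm{sat}}$. There $\varpi=0$, so the next update, again
at a negative agreement, returns $0$. Under $W_\infty$ both updates occur within pass $k$; under $W_1$ they occur in
passes $k-1$ and $k$. The count is again \eqref{eq:slab}.

In (c) the slabs are empty, so the same reasoning gives $w=w^*$, and then \eqref{eq:r} equals
$\sigma(\widetilde Y_i\phi_i^\top\theta)$. Under $W_1$ we must also check that $\theta^{(1)}\ne0$. As above,
$\theta_b$ is feasible for $b=\tilde b_1$. Lemma~\ref{lem:pass}(b) with $\gamma(b)=0$ gives
$2^{\hat e(\theta^{(1)})}\le\frac43(1+e^{-1})<2$, so $\hat e(\theta^{(1)})<1$.
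\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Work on \eqref{eq:slab} and \eqref{eq:angle}, so that $\gamma(s)\le f_1s+\eta_n^\circ$ for all $s\ge0$. Put
$b=B\delta_{k-1}+3Bc_n^++R_n^{-1}$ and use the feasible competitor $\vartheta/b$. The first bound in
\eqref{eq:pointwise} is unchanged. Since $\sigma(-t)=e^{-t}\sigma(t)$, the second becomes
$r_i(\vartheta/b)\ge(1-\alpha_n)e^{-J_i}\sigma(|v_i|/b)$. Hence
\[
\hat e(\theta^{(k)})\log2\le2\alpha_n+(1+\log2)\gamma(b)+\frac1n\sum_ie^{-|v_i|/b}.
\]
The last term equals $\int_0^\infty\gamma(bs)e^{-s}\,ds\le f_1b+\eta_n^\circ$. So
$\hat e(\theta^{(k)})\le3\alpha_n+4(f_1b+\eta_n^\circ)<1$, and \eqref{eq:angle} with $\eta_n^\circ\le t_n$ gives the
inequality. Iterating it $k$ times gives the rate, as $\alpha_n$ and $c_n^+$ are $O(c_n^{1/2})$.
\end{proof}

\begin{remark}[Inexact refits]
As in \citet{luo2026}, Theorem~\ref{thm:joint} does not need an exact maximizer. It is enough that $\theta^{(k)}$
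reach the likelihood of $\theta_b$ for some $b\in[b_n(\delta_{k-1}),\tilde b_k]$. The same proof applies, because
$b\log(4/b)$ increases on $(0,e^{-1}]$.
\end{remark}

\begin{remark}[Binomial tails suffice]
\label{rem:dkw}
Theorems~\ref{thm:joint} and~\ref{thm:recovery} use \eqref{eq:slab} only at the deterministic widths $\tilde b_k$, and
there \eqref{eq:hoeffding} can replace the DKW inequality.

Let $p\ge2$. A direction at angle $\delta$ from $\vartheta$ errs only where $|v|\le B\delta$, so
Assumption~\ref{ass:linear}(iii),(iv) give $c_*\le\bar fB$, as \citet{luo2026} observe. Put
$g_k=\bar f\tilde b_k+\eta_n^\circ$. The recursion gives $3g_k\le c_*\bar\delta_k<1$, and for $k<K$ also
$c_*\bar\delta_k\le\bar fB\bar\delta_k\le g_{k+1}$. Thus $g_k\le3^{-j}$ with $j=K+1-k$. For $0\le s\le g_k$ we then have
$s(1-s)\le\min\{\frac14,3^{-j}\}\le1/(4j)$. The count $n\gamma(\tilde b_k)$ is stochastically dominated by a binomial
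variable with parameters $(n,\bar f\tilde b_k)$, so \eqref{eq:hoeffding} yields
\[
\Prob\{\gamma(\tilde b_k)>g_k\}\le e^{-2jn(\eta_n^\circ)^2}=(\zeta/2)^j .
\]
These probabilities sum to at most $\zeta$. If $p=1$, every angle below $\pi$ is zero, so all passes can use the single
width $b_n(0)\le\tilde b_k$, and one application of \eqref{eq:hoeffding} is enough.
\end{remark}

\end{document}
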